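# SHARP LIMITS OF THE LINEARIZED RATE FOR NONLINEAR INVERSE PROBLEMS WITH WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a nonlinear operator equation observed in Gaussian white noise has the minimax rate of its linearization. The operators considered have a Lipschitz continuous derivative of order $\nu-1$, their linearizations have singular values uniformly of order $j^{-\beta}$, and they are at least as stable as a linear operator with these singular values. The solution lies in a Sobolev ellipsoid of smoothness $s$, which corresponds to the source exponent $\mu=s/(2\beta)$. We show that no such problem admits a rate faster than the linearized one. For every $\mu<1/(2(\nu-1))$ we construct a problem whose minimax rate is polynomially slower than that of each of its linearizations. In particular, the threshold $\mu=1/2$ in the work of Bauer, Hohage, and Munk cannot be lowered for any method, even for globally stable problems. If $\nu=2$ or $s>1/2$, we prove a matching upper bound and so determine the worst-case rate up to constants. The main tool for this is a sharp entropy bound for smooth images of infinite-dimensional ellipsoids.

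**Key words.** nonlinear statistical inverse problems, minimax lower bounds, source conditions, conditional stability, metric entropy

**AMS subject classifications.** 65J20, 65J15, 62C20, 41A46

## 1. Introduction.

This paper concerns the accuracy to which the solution $a^\dagger$ of a nonlinear ill-posed equation can be recovered from data

$$u^{\rm obs}=F(a^\dagger)+\delta\eta+\sigma\xi. \tag{1.1}$$

The operator $F$ acts between real, separable, infinite-dimensional Hilbert spaces $\mathcal X$ and $\mathcal Y$. The deterministic error satisfies $\|\eta\|\le1$, and $\xi$ is Gaussian white noise on $\mathcal Y$. For a set $\mathcal A\subset\mathcal X$ the minimax risk is

$$\mathcal R(F,\mathcal A;\delta,\sigma):=\inf_{\hat a}\ \sup_{a^\dagger\in\mathcal A,\ \|\eta\|\le1}\big(\mathbf E\|\hat a-a^\dagger\|^2\big)^{1/2},$$

where $\hat a$ ranges over all estimators.

Bauer, Hohage, and Munk [2] analyze the iteratively regularized Gauss–Newton method for operators with Lipschitz continuous derivative. For Gaussian white noise their stochastic assumptions hold if the singular values $\lambda_j(F'[a])$ are of order $j^{-\beta}$, $\beta>1/2$, uniformly in $a$. With initial guess $0$, their smoothness class is

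$$\mathcal S:=\{a:\ a=(F'[a]^*F'[a])^\mu w\ \text{ for some }\|w\|\le\rho\}.$$

For $\delta=0$, small $\rho$, and $\mu>1/2$ up to the qualification of the method, they state the rate

$$\sigma^{s/(s+\beta+1/2)},\qquad s:=2\beta\mu \tag{1.2}$$

(see [2, (3.17)]). This is the minimax rate of the linearized problem. Two improvements are conceivable. The nonlinear problem might admit a faster rate, since no lower bound for it is given in [2]. Also, (1.2) might persist for $\mu<1/2$, as it does in the simulations of [2, section 5].

For $\mu<1/2$ even the deterministic theory imposes further conditions on $F$. To isolate the effect of random noise, we remove the deterministic obstacles by assumption. Fix $\beta,s,\rho>0$ and an orthonormal basis $(e_j)$ of $\mathcal X$. Put $Te_j:=j^{-\beta}e_j$, $\mu:=s/(2\beta)$, $B:=\{a:\|a\|<3\rho\}$, and

$$\mathcal M:=\Big\{a:\sum_j j^{2s}\langle a,e_j\rangle^2\le\rho^2\Big\}=\{(T^*T)^\mu w:\|w\|\le\rho\}.$$

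For an integer $\nu\ge2$ and constants $L>0$, $A\ge3\cdot2^\beta$, let $\mathcal F_\nu$ consist of the $\nu-1$ times Fréchet differentiable operators $F:B\to\mathcal Y$ such that for all $a,b\in B$ and $j\in\mathbb N$

$$\|F^{(\nu-1)}[a]-F^{(\nu-1)}[b]\|\le L\|a-b\|, \tag{1.3a}$$

$$\lambda_j(F'[a])\le Aj^{-\beta}, \tag{1.3b}$$

$$\|F(a)-F(b)\|\ge\|T(a-b)\|. \tag{1.3c}$$

The Lipschitz condition of [2] is the case $\nu=2$. From (1.3c) we get $\|F'[a]h\|\ge\|Th\|$, so all linearizations have singular values of exact order $j^{-\beta}$. Moreover, Hölder's inequality gives

$$\|a-b\|\le(2\rho)^{\beta/(s+\beta)}\|F(a)-F(b)\|^{s/(s+\beta)},\qquad a,b\in\mathcal M. \tag{1.4}$$

Thus for $\sigma=0$ every $F\in\mathcal F_\nu$ can be inverted at the linear rate $\delta^{2\mu/(2\mu+1)}$, whatever the value of $\mu$.

Random noise behaves differently. We prove that if $\nu=2$ or $s>1/2$, then for small noise levels

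$$\sup_{F\in\mathcal F_\nu}\mathcal R(F,\mathcal M;\delta,\sigma)\asymp\Big(\delta+\sigma^{\frac{p}{p+1/2}}\Big)^{\frac{s}{s+\beta}},\qquad p:=\min\{\nu s,\ s+\beta\}. \tag{1.5}$$

For $\delta=0$ this agrees with (1.2) exactly when $\mu\ge1/(2(\nu-1))$. The lower bound in (1.5) holds for all $\nu\ge2$ and $s>0$, and it is attained by one operator that does not depend on the noise levels. Hence a nonlinear operator can separate every pair of parameters at least as well as $T$ and still be statistically harder to invert. We also show that (1.2) cannot be beaten on $\mathcal M$ for any $C^1$ operator satisfying (1.3b), nor on $\mathcal S$ in the white noise setting of [2] described above.

Let us relate this to earlier work. Optimal rates for nonlinear problems are usually derived from conditions in a fixed scale of spaces. Hohage and Pricop [9] work in Hilbert scales. Rastogi, Blanchard, and Mathé [16] prove upper and lower bounds for $1/2\le\mu\le1$ when $F$ is Lipschitz continuous with values in a fixed reproducing kernel space. Nickl, van de Geer, and Wang [15] bound the entropy of the range through a Lipschitz estimate in a dual Sobolev norm and then apply a stability estimate. Our upper bound has the same two steps. However, (1.3b) does not restrict the singular vectors, and the Lipschitz estimate it supplies directly leads only to $p=s$. Minimax theory for particular nonlinear models is developed in [17] and, for linear functionals in the Darcy problem, in [14].

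Our entropy estimate follows Yomdin's strategy [18] of passing to Taylor polynomials on small balls. The dimension-explicit polynomial estimates of Lerario, Rizzi, and Tiberio [13] grow exponentially with the number of variables, and are applied there to sets with exponentially decaying widths. Those works treat near-critical values, whereas we have a bound on the singular values throughout a ball. We use this to remove the dependence on the dimension altogether.

Our upper bounds are attained by a least squares estimator, and we make no convergence claim for the Gauss–Newton iteration. The argument in [2] applies a tail bound, assumed for fixed linearization points, at iterates that depend on the noise. Nothing below relies on that step or on the convergence theorems of [2].

Section 2 contains the lower bounds valid for all operators, section 3 the counterexample, and section 4 the matching upper bound. In section 5 we return to the experiments of [2]. An inequality for holomorphic maps is proved in the appendix.

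## 2. Lower bounds for arbitrary operators.

Throughout, $c$ and $C$ denote positive constants depending only on $\beta,s,\nu,\rho,A,L$. We use the standard inequalities

$$\lambda_{i+j-1}(K+K')\le\lambda_i(K)+\lambda_j(K'),\qquad\lambda_{i+j-1}(KK')\le\lambda_i(K)\lambda_j(K'). \tag{2.1}$$

We also use that the norm $\|\Lambda^jK\|=\lambda_1(K)\cdots\lambda_j(K)$ of the $j$th exterior power is submultiplicative (see [3]).

Averaging the Fisher information over a prior can destroy the decay (1.3b), because the singular vectors vary with $a$. We therefore apply the information inequality pointwise, as do Hodges and Lehmann [8], and combine it with a volume argument.

LEMMA 2.1. *Let $F\in C^1(B,\mathcal Y)$ satisfy* (1.3b). *Let $V_r$ be the closed ball of radius $r$ about $0$ in an $n$-dimensional subspace $V\subset\mathcal X$. Suppose that $\iota:V_r\to B$ is $2$-Lipschitz and that $\|\iota(x)-x\|\le r/4$ on $V_r$. Then*

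$$\mathcal R(F,\iota(V_r);0,\sigma)\ge\min\Big\{\frac r4,\ \frac{\sigma n^{\beta+1/2}}{4Ae^\beta}\Big\}.$$

*Proof.* Suppose that $\hat a$ has maximal risk $\varepsilon\le r/4$ on $\iota(V_r)$. Let $\tilde a$ be its metric projection onto $V_r$, and set $\Phi(v):=\mathbf E\,\tilde a(v+\sigma\xi)$ for $v\in\mathcal Y$. Differentiation of the Gaussian likelihood ratio gives

$$\Phi'[v]y=\sigma^{-1}\mathbf E\big[(\tilde a(v+\sigma\xi)-\Phi(v))\langle\xi,y\rangle\big].$$

By Bessel's inequality,

$$\|\Phi'[v]\|_{\rm HS}^2\le\sigma^{-2}\,\mathbf E\|\tilde a(v+\sigma\xi)-\Phi(v)\|^2.$$

In particular, $\Phi$ is Lipschitz. As the projection is nonexpansive, the right-hand side is at most $\varepsilon^2/\sigma^2$ for $v\in F(\iota(V_r))$. For the same reason the Lipschitz map $g:=\Phi\circ F\circ\iota$ satisfies $\|g(x)-x\|\le\varepsilon+r/4\le r/2$.

For $y\in V_{r/2}$ the map $x\mapsto y+x-g(x)$ sends $V_r$ into itself. Brouwer's theorem therefore shows that $g(V_r)\supset V_{r/2}$, and the area formula yields $\operatorname{ess\,sup}|\det g'|\ge2^{-n}$.

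On the other hand, the arithmetic–geometric mean inequality and $n!\ge(n/e)^n$ give, almost everywhere,

$$|\det g'|\le\|\Lambda^n\Phi'\|\,\|\Lambda^nF'\|\,\|\Lambda^n\iota'\|\le\Big(\frac{\varepsilon}{\sigma\sqrt n}\cdot Ae^\beta n^{-\beta}\cdot2\Big)^n.$$

Comparing the two bounds proves the claim. □

THEOREM 2.2 (no improvement of the rate). *Let $F\in C^1(B,\mathcal Y)$ satisfy* (1.3b). *Then*

$$\mathcal R(F,\mathcal M;0,\sigma)\ge c\,\sigma^{s/(s+\beta+1/2)},\qquad0<\sigma\le1.$$

*If in addition $\mu>1/2$, $F'$ is $L$-Lipschitz, and $\lambda_j(F'[0])\ge A^{-1}j^{-\beta}$ for all $j$, then the same bound holds with $\mathcal S$ in place of $\mathcal M$.*

*Proof.* Let $n:=\lceil\sigma^{-1/(s+\beta+1/2)}\rceil$. For the first assertion apply Lemma 2.1 with $V=\operatorname{span}\{e_1,\dots,e_n\}$, $r=\rho n^{-s}$, and $\iota(x)=x$.

For the second, put $W(a):=(F'[a]^*F'[a])^\mu$. A function with Hölder continuous derivative on a compact interval is operator Lipschitz there (see [1]). Applying this to $|t|^{2\mu}$ and the self-adjoint block operator with off-diagonal entries $F'[a]$ and $F'[a]^*$, we get

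$$\|W(a)-W(b)\|\le L'\|a-b\|,\qquad L'=L'(\mu,A,L).$$

Let $\rho':=\min\{\rho,1/(5L')\}$ and $r:=\rho'A^{-2\mu}n^{-s}$. Let $V$ be spanned by $n$ leading eigenvectors of $W(0)$. The inverse of $W(0)$ on $V$ has norm at most $\rho'/r$, so $w_x:=W(0)^{-1}x$ satisfies $\|w_x\|\le\rho'$ for $x\in V_r$.

The map $a\mapsto W(a)w_x$ has Lipschitz constant $1/5$ and sends $0$ to $x$. Hence it maps the ball $\|a\|\le5r/4$ into itself. Its fixed point $\iota(x)$ lies in $\mathcal S$ and satisfies $\|\iota(x)-x\|\le r/4$. Finally,

$$\tfrac45\|\iota(x)-\iota(y)\|\le\|W(\iota(y))(w_x-w_y)\|\le\Big(1+L'\,\frac{5r}4\,\frac{\rho'}r\Big)\|x-y\|\le\tfrac54\|x-y\|.$$

Thus $\iota$ is $2$-Lipschitz, and Lemma 2.1 applies. □

## 3. A stable problem that is harder than its linearizations.

THEOREM 3.1 (failure below the threshold). *Let $\beta,s,\rho,L>0$ and $\nu\ge2$, and assume that $\mu<1/(2(\nu-1))$, i.e., $\nu s<s+\beta$. There is an operator $F:\mathcal X\to\mathcal Y$ with the following properties.*

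(i) *Conditions* (1.3) *hold on all of $\mathcal X$ with $A=3\cdot2^\beta$, and $F'$ is $L$-Lipschitz as well.*

(ii) *$\mathcal M\subset\mathcal S$.*

(iii) *For every $b\in\mathcal X$ we have $\mathcal R(F'[b],\mathcal M;0,\sigma)\asymp\sigma^{s/(s+\beta+1/2)}$, $0<\sigma\le1$.*

(iv) *For all sufficiently small $\delta\ge0$ and $\sigma>0$,*

$$\mathcal R(F,\mathcal M;\delta,\sigma)\ge c\Big(\delta+\sigma^{\frac{\nu s}{\nu s+1/2}}\Big)^{\frac s{s+\beta}}.$$

The idea is to send the signal of one coordinate of $a$ into one of exponentially many orthogonal directions. The direction is selected by coordinates of much higher frequency, which the data do not resolve. Stability is unaffected, but a signal in an unknown direction is harder to detect. This last effect is classical in Gaussian testing (see [11]).

*Proof.* **Construction.** Identify $\mathcal Y$ with $\mathcal X\oplus\ell^2$, and put $\theta:=\nu s/(s+\beta)<1$. For a small constant $c_0\in(0,\rho/2]$ define

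$$n_l:=2^l,\qquad J_l:=\{2j:n_l\le j<2n_l\},\qquad N_l:=2\lceil n_l^\theta\rceil+1,$$

$$r_l:=\tfrac\rho2(4n_l)^{-s},\qquad\varepsilon_l:=c_0N_l^{-s},\qquad h_l:=\varepsilon_lN_l^{-\beta}.$$

Then $n_l^\theta\le N_l\le5n_l^\theta$, and hence

$$h_l\le c_0n_l^{-\nu s}\le Cc_0r_l^\nu. \tag{3.1}$$

We use only the levels $l\ge l_0$. Here $l_0\ge1$ is chosen, after $c_0$, so that the $N_l$ are distinct and $r_l\le\min\{1,\varepsilon_l\}$. This is possible since $0<\theta<1$. The constants $C$ in the proof of (i) depend on neither $c_0$ nor $l_0$.

By the Varshamov–Gilbert bound, $\{\pm1\}^n$ contains at least $e^{n/8}$ points with mutual Hamming distance at least $n/4$. Rescaling, we find $m_l\ge e^{n_l/8}$ vectors $z_{l,i}\in\operatorname{span}\{e_j:j\in J_l\}$ of norm $r_l$ and mutual distance at least $r_l$. Put

$$b_{l,i}:=z_{l,i}+\varepsilon_le_{N_l}.$$

Both $z_{l,i}$ and $b_{l,i}$ belong to $\mathcal M$.

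Let $\Pi_l$ be the orthogonal projection onto the coordinates in $J_l\cup\{N_l\}$. These index sets are pairwise disjoint. Choose orthonormal vectors $f_{l,i}\in\ell^2$ and a function $\psi\in C^\infty(\mathbb R)$ with $\psi(0)=1$ and $\psi(t)=0$ for $|t|\ge1/16$. Define

$$F(a):=2Ta+\sum_{l\ge l_0}\Psi_l(a),\qquad\Psi_l(a):=2h_l\sum_{i=1}^{m_l}\psi\Big(\frac{\|\Pi_la-b_{l,i}\|^2}{r_l^2}\Big)(f_{l,i}-e_{N_l}).$$

For fixed $l$ the summands have disjoint supports. The maps $\Psi_l$ take values in the mutually orthogonal spaces $\mathcal Y_l:=\operatorname{span}\{e_{N_l},f_{l,1},\dots,f_{l,m_l}\}$. Since $\varepsilon_l\ge r_l$, we have $F=2T$ on every coordinate axis, and

$$F(z_{l,i})=2Tz_{l,i},\qquad F(b_{l,i})=2Tz_{l,i}+2h_lf_{l,i}. \tag{3.2}$$

**Smoothness.** The derivatives of $y\mapsto\psi(\|y\|^2)$ are bounded independently of the dimension. By (3.1),

$$\|\Psi_l^{(k)}[a]\|\le Cc_0r_l^{\nu-k},\qquad0\le k\le\nu.$$

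The series therefore converges uniformly together with its derivatives up to order $\nu-1$. For $1\le k\le\nu-1$, orthogonality of the $\mathcal Y_l$ gives

$$\|F^{(k)}[a]-F^{(k)}[b]\|^2\le\sum_l(Cc_0)^2\|\Pi_l(a-b)\|^2\le L^2\|a-b\|^2$$

if $c_0$ is small.

**Singular values.** Each $\Psi_l'[a]$ has rank at most one. Hence, for small $c_0$,

$$\lambda_j\Big(\sum_l\Psi_l'[a]\Big)\le\sum_{l\ge l_0+j-1}Cc_0r_l^{\nu-1}\le Cc_02^{-sj}\le j^{-\beta}.$$

By (2.1), $\lambda_j(F'[a])\le3\lceil j/2\rceil^{-\beta}\le3\cdot2^\beta j^{-\beta}$.

**Stability.** The component of $F(a)-F(b)$ in $\mathcal Y_l$ has at most three nonzero coordinates. Their sum is $2\langle T(a-b),e_{N_l}\rangle$, because the coordinates of $f_{l,i}-e_{N_l}$ sum to zero. The norm of this component is thus at least $\frac2{\sqrt3}|\langle T(a-b),e_{N_l}\rangle|$. In all remaining coordinates $F(a)-F(b)$ agrees with $2T(a-b)$. Summing squares proves (1.3c) and completes (i).

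**Source condition and linearized problems.** By (1.3c), $T^*T\le F'[a]^*F'[a]$. As $2\mu<1$, the Löwner–Heinz inequality gives $(T^*T)^{2\mu}\le(F'[a]^*F'[a])^{2\mu}$. By Douglas' factorization lemma,

$$(T^*T)^\mu=(F'[a]^*F'[a])^\mu U_a,\qquad\|U_a\|\le1.$$

This implies (ii).

Likewise, $T=UF'[b]$ for a contraction $U:\mathcal Y\to\mathcal X$. In the linearized problem, $j^\beta\langle u^{\rm obs},U^*e_j\rangle$ is therefore unbiased for $\langle a^\dagger,e_j\rangle$, with variance at most $\sigma^2j^{2\beta}$. Keeping $n$ coordinates gives mean square error at most $\rho^2n^{-2s}+\sigma^2n^{2\beta+1}$. Optimization in $n$ and Theorem 2.2 yield (iii).

**Random noise.** Take $\eta=0$. We have $\|Tz_{l,i}\|\le n_l^{-\beta}r_l\le Cn_l^{-\nu s}$. By (3.1) and (3.2) there is a constant $C_*$ with $\|F(b_{l,i})\|^2\le C_*n_l^{-2\nu s}$. Choose the smallest $l\ge l_0$ such that

$$C_*n_l^{-2\nu s}\le n_l\sigma^2/16.$$

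For small $\sigma$ this gives $n_l\le C\sigma^{-1/(\nu s+1/2)}$. We now drop the index $l$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data when $a^\dagger$ is drawn uniformly from $\{z_i\}$ and from $\{b_i\}$, respectively. Relative to the law of $\sigma\xi$, a shift by $v$ has density

$$\ell(v)=\exp\big(\sigma^{-2}\langle u^{\rm obs},v\rangle-\tfrac12\sigma^{-2}\|v\|^2\big).$$

Put $X_i:=\ell(2Tz_i)$ and $Y_i:=\ell(2hf_i)$. By (3.2) the two mixtures have densities $q_0=m^{-1}\sum_iX_i$ and $q_1=m^{-1}\sum_iX_iY_i$. Under the law of $\sigma\xi$, the $Y_i$ are independent, have mean one, and are independent of $(X_1,\dots,X_m)$. Consequently,

$$\mathbf E(q_1-q_0)^2=\frac1{m^2}\sum_i\mathbf EX_i^2\,\operatorname{Var}Y_i\le\frac1m\max_ie^{\|F(b_i)\|^2/\sigma^2}\le e^{-n/16}.$$

It follows that $\mathbf E\min\{q_0,q_1\}=1-\frac12\mathbf E|q_1-q_0|\ge\frac12$.

The coordinate $\langle a^\dagger,e_N\rangle$ equals $0$ under $\mathbb P_0$ and $\varepsilon$ under $\mathbb P_1$. Since $t^2+(t-\varepsilon)^2\ge\varepsilon^2/2$ for all $t$, the mean square errors of any estimator under the two mixtures sum to at least $\varepsilon^2/4$. Hence

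$$\mathcal R(F,\mathcal M;\delta,\sigma)\ge\varepsilon/\sqrt8\ge cn^{-\theta s}\ge c\,\sigma^{\frac{\nu s}{\nu s+1/2}\cdot\frac s{s+\beta}}.$$

**Deterministic noise.** For $\delta>0$ let $j$ be minimal with $2\rho j^{-s-\beta}\le\delta$. The points $\pm\rho j^{-s}e_j\in\mathcal M$ both produce the data $\sigma\xi$ for admissible choices of $\eta$. The risk is therefore at least $\rho j^{-s}\ge c\delta^{s/(s+\beta)}$. Together with the previous bound this proves (iv). □

*Remark* 3.2. Take $\nu=2$ and $\beta>1/2$. Then $F$ and $\xi$ satisfy the operator and noise assumptions of [2], and $\rho$ and $L$ may be prescribed arbitrarily small. By (ii) and (iv), for each $\mu<1/2$ no estimator attains (1.2) on $\mathcal S$. In particular, no change of the iteration or of its stopping rule can extend that rate to this range.

## 4. Entropy of the range and matching upper bounds.

The operator of section 3 has $e^{n_l/8}$ image points $F(b_{l,i})$ at mutual distance at least $cn_l^{-\nu s}$. We show that this is extremal. We need the following standard fact on ellipsoids (see [5, section 1.3]).

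**(E)** If $\lambda_j(K)\le\kappa j^{-\gamma}$ for all $j$, where $\gamma>0$, then for each $n$ the image of the unit ball under $K$ is covered by $e^{C_\gamma n}$ balls of radius $\kappa n^{-\gamma}$ centered in that image.

THEOREM 4.1 (entropy of the range). *Let $F$ satisfy* (1.3a) *and* (1.3b), *and assume that $\nu=2$ or $s>1/2$. Then for every $n\in\mathbb N$ the set $F(\mathcal M)$ is covered by $e^{Cn}$ balls of radius $Cn^{-p}$, where $p=\min\{\nu s,s+\beta\}$.*

*Proof.* By (E), $\mathcal M$ is covered by $e^{Cn}$ balls of radius $r:=\rho n^{-s}$ centered in $\mathcal M$. It suffices to treat one of them, with center $b$. Let

$$H:=\{h:\ b+h\in\mathcal M,\ \|h\|\le r\},$$

and let $P$ be the Taylor polynomial of $h\mapsto F(b+h)$ of degree $\nu-1$. For all $\|h\|\le r$,

$$\|F(b+h)-P(h)\|\le Lr^\nu,\qquad\|F'[b+h]-P'[h]\|\le Lr^{\nu-1}. \tag{4.1}$$

As $Lr^\nu\le Cn^{-p}$, it remains to cover $P(H)$.

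If $\nu=2$, then $P(H)$ lies in a translate of the image of the unit ball under $2\rho F'[b](T^*T)^\mu$. By (2.1) this operator has singular values at most $Cj^{-s-\beta}$, and (E) finishes the proof.

Now let $s>1/2$. Define

$$\tau:=An^{-\beta}+Lr^{\nu-1},\qquad w_j:=\max\{1,(n/j)^\beta\},\qquad d_j:=\min\{1,(n/j)^s\},$$

and let $De_j:=d_je_j$. By (1.3b) and (4.1), the polynomial $Q(y):=P(ry)/(r\tau)$ satisfies

$$\lambda_j(Q'[y])\le w_j\qquad\text{for }\|y\|\le1,\ j\in\mathbb N. \tag{4.2}$$

Each $h\in H$ has the form $rDx$ with

$$\|x\|^2=r^{-2}\sum_{j\le n}\langle h,e_j\rangle^2+\rho^{-2}\sum_{j>n}j^{2s}\langle h,e_j\rangle^2\le5.$$

Lemma 4.3 below shows that $P(H)$ is covered by $e^{Cn}$ balls of radius $Cr\tau\le Cn^{-p}$. □

Two lemmas remain to be established. The first carries (4.2) over to complex arguments.

LEMMA 4.2. *Let $Q:\mathbb R^N\to\mathbb R^{N'}$ be a polynomial of degree at most $\nu-1$ satisfying* (4.2). *Then its complex extension satisfies*

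$$\|\Lambda^jQ'[z]\|\le(1+4\|z\|)^{2(\nu-2)j}\,w_1\cdots w_j,\qquad z\in\mathbb C^N,\ j\in\mathbb N.$$

*Proof.* Write $z=\alpha_1y_1+i\alpha_2y_2$ with real unit vectors $y_1,y_2$ and $0\le\alpha_1,\alpha_2\le\|z\|$. The matrix polynomial

$$f(t_1,t_2):=\Lambda^jQ'[(t_1y_1+t_2y_2)/2]$$

has degree at most $(\nu-2)j$, and its norm on $[-1,1]^2$ is at most $w_1\cdots w_j$.

By Bernstein's growth inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|t|)^k$ at $t\in\mathbb C$. Testing with linear functionals extends this to matrix polynomials. Apply it in each variable and evaluate at $(2\alpha_1,2i\alpha_2)$. □

The second lemma combines two known ideas. One is to count separated points through lower bounds on the volume of a holomorphic graph, as in Gromov [7]. The other is the Gaussian shift argument used to prove the dual Sudakov inequality [12, section 3.3].

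LEMMA 4.3. *Let $s>1/2$, and let $Q:\mathcal X\to\mathcal Y$ be a continuous polynomial of degree at most $\nu-1$ satisfying* (4.2). *Then $\{Q(Dx):\|x\|^2\le5\}$ is covered by $e^{Cn}$ balls of radius $C$.*

*Proof.* Put $G(x):=Q(Dx)$. Let $x_1,\dots,x_m$ satisfy $\|x_i\|^2\le5$ and

$$\|G(x_i)-G(x_k)\|>2K\qquad\text{for }i\ne k,$$

with a constant $K$ fixed below. It suffices to show that $m\le e^{Cn}$.

By continuity we may assume that all $x_i$ lie in $\mathbb R^N=\operatorname{span}\{e_1,\dots,e_N\}$ for some $N\ge n$. On this space $Q$ still satisfies (4.2) and takes values in a finite-dimensional subspace. Thus $G$ extends to a polynomial map $\mathbb C^N\to\mathbb C^{N'}$. No constant below depends on $N$ or $N'$.

Since $\sum_{j>n}d_j^2\le n/(2s-1)$, we have

$$1+n^{-1}\operatorname{tr}D^2\le\Theta:=2+\frac1{2s-1}.$$

Suppose that $x\in\mathbb C^N$ and $\|D(x-x_i)\|^2\le\Theta$. Lemma 4.2 gives

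$$\|\Lambda^jG'[x]\|\le\prod_{k\le j}\kappa w_kd_k\quad\text{for all }j,\qquad\kappa:=(1+4\sqrt5+4\sqrt\Theta)^{2(\nu-2)}.$$

The sequence $(\kappa w_kd_k)$ is nonincreasing, and $t\mapsto\ln(1+e^{2t})$ is convex and increasing. Weak majorization [3, Chap. II] therefore yields

$$\ln\det(I+G'[x]^*G'[x])\le\sum_k\ln(1+\kappa^2w_k^2d_k^2)\le n\Big(\ln(2\kappa^2)+2\beta+\frac{\kappa^2}{2s-1}\Big)=:C_1n.$$

Let $\gamma_y$ be the probability measure on $\mathbb C^N$ with density $(n/\pi)^Ne^{-n\|x-y\|^2}$, and put $g_i(x):=e^{-n\|G(x)-G(x_i)\|^2}$. Theorem A.1 and the determinant bound imply

$$\int g_i\,d\gamma_{x_i}\ge\Theta^{-3}e^{-C_1n}.$$

A Gaussian integration gives $\int(d\gamma_{x_i}/d\gamma_0)^2\,d\gamma_0=e^{2n\|x_i\|^2}\le e^{10n}$. By the Cauchy–Schwarz inequality,

$$\int g_i^2\,d\gamma_0\ge e^{-C_2n},\qquad C_2:=2C_1+10+6\ln\Theta.$$

Choose $K^2:=(C_2+1)/2$. Then

$$\gamma_0\{x:\|G(x)-G(x_i)\|\le K\}\ge e^{-C_2n}-e^{-2nK^2}\ge\tfrac12e^{-C_2n}.$$

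These $m$ sets are disjoint, so $m\le2e^{C_2n}$. □

The passage from entropy to risk is the familiar one of estimation on a net (cf. [4]).

THEOREM 4.4 (worst-case rate). *Assume that $\nu=2$ or $s>1/2$. Every $F$ satisfying* (1.3a), (1.3b), *and* (1.4) *obeys*

$$\mathcal R(F,\mathcal M;\delta,\sigma)\le C\Big(\delta+\sigma^{\frac p{p+1/2}}\Big)^{\frac s{s+\beta}},\qquad\delta\ge0,\ 0<\sigma\le1.$$

*Moreover,* (1.5) *holds for all sufficiently small $\delta\ge0$ and $\sigma>0$.*

*Proof.* Let $n:=\lceil\sigma^{-1/(p+1/2)}\rceil$. By Theorem 4.1 there are $m\le e^{Cn}$ points $a_i\in\mathcal M$ whose images $v_i:=F(a_i)$ form a $\Delta$-net of $F(\mathcal M)$, with $\Delta\le Cn^{-p}$. Let $\hat k$ minimize $\|v_i\|^2-2\langle u^{\rm obs},v_i\rangle$, and set $\hat a:=a_{\hat k}$.

Fix $k$ with $\|v_k-F(a^\dagger)\|\le\Delta$. Let $Z$ be the maximum of $|\langle\xi,v_i-v_k\rangle|/\|v_i-v_k\|$ over all $v_i\ne v_k$, with $Z=0$ if there are none. As a maximum of at most $m$ absolute values of standard normal variables, $Z$ satisfies $\mathbf EZ^2\le Cn$. By minimality,

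$$\|v_{\hat k}-v_k\|^2\le2\langle u^{\rm obs}-v_k,v_{\hat k}-v_k\rangle\le2(\Delta+\delta+\sigma Z)\|v_{\hat k}-v_k\|.$$

Hence

$$\big(\mathbf E\|F(\hat a)-F(a^\dagger)\|^2\big)^{1/2}\le C(n^{-p}+\delta+\sigma\sqrt n)\le C\big(\delta+\sigma^{p/(p+1/2)}\big).$$

The upper bound follows from (1.4) and Jensen's inequality.

If $p<s+\beta$, the lower bound in (1.5) is Theorem 3.1. If $p=s+\beta$, take $F=2T$, embedded isometrically into $\mathcal Y$, and use Theorem 2.2 and the last step in the proof of Theorem 3.1. □

Theorems 2.2, 3.1, and 4.4 together give the following criterion.

COROLLARY 4.5. *Assume that $\nu=2$ or $s>1/2$. Then*

$$\mathcal R(F,\mathcal M;0,\sigma)\asymp\sigma^{s/(s+\beta+1/2)},\qquad\sigma\to0,$$

*holds for every $F\in\mathcal F_\nu$ if and only if $\mu\ge1/(2(\nu-1))$.*

## 5. Comparison with numerical experiments.

The simulations in [2] concern an analytic operator with $\beta=2$ and solutions of limiting smoothness $s=1/2$, $3/2$, and $7/2$. Table 5.1 lists the exponents of $\sigma$ that our results give for these parameters.

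TABLE 5.1. *Exponents of $\sigma$ for $\beta=2$ and $\delta=0$.*

| $s$ | $\mu$ | Linearized | Worst case in $\mathcal F_2$ | Worst case in $\mathcal F_3$ |
|---|---|---|---|---|
| $1/2$ | $1/8$ | $1/6$ | $2/15$ | at most $3/20$ |
| $3/2$ | $3/8$ | $3/8$ | $18/49$ | $3/8$ |
| $7/2$ | $7/8$ | $7/12$ | $7/12$ | $7/12$ |

The linearized rates reported in [2] for the first two rows cannot be deduced from the Lipschitz condition and the decay of the singular values, even with global stability added. For the second row, one further derivative suffices to make the linearized rate attainable. More generally, for $s>1/2$ it is the minimax rate on $\mathcal M$ of every operator that satisfies (1.3b) and (1.4) and has bounded derivatives of all orders on $B$.

For $\nu\ge3$ and $s\le1/2$ we have proved only the lower bound in (1.5). The proof of Lemma 4.3 requires $\operatorname{tr}D^2<\infty$, and we do not know whether (1.5) holds throughout that range. The estimator in Theorem 4.4 also uses $s$ and $\rho$ and searches an exponentially large net. Whether an efficient iteration attains (1.5) remains open.

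## Appendix. Gaussian volume of holomorphic graphs.

The next inequality is a variant, with an anisotropic cutoff, of Huisken's monotonicity formula [10] in the localized form found in [6].

THEOREM A.1. *Let $G:\mathbb C^N\to\mathbb C^{N'}$ be holomorphic, let $D$ be a positive definite diagonal matrix, and let $n>0$ and $\Theta\ge1+n^{-1}\operatorname{tr}D^2$. Then for every $x_0\in\mathbb C^N$,*

$$\Big(\frac n\pi\Big)^N\int_{\|D(x-x_0)\|^2\le\Theta}e^{-n\|x-x_0\|^2-n\|G(x)-G(x_0)\|^2}\det(I+G'[x]^*G'[x])\,dx\ge\Theta^{-3}.$$

*Proof.* We may assume that $x_0=0$ and $G(0)=0$. The graph $\Sigma$ of $G$ is a complex submanifold, and hence a minimal submanifold of real dimension $2N$. Its volume element is $\det(I+G'^*G')\,dx$. By minimality, the Laplace–Beltrami operator $\Delta_\Sigma$ applied to an ambient function equals the trace of its Hessian over the tangent space.

Write $y=(x,G(x))$, let $y^\top$ be the tangential part of $y$, and put $k_t(y):=(4\pi t)^{-N}e^{-\|y\|^2/(4t)}$. Then

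$$\Delta_\Sigma k_t=\Big(\frac{\|y^\top\|^2}{4t^2}-\frac Nt\Big)k_t\le\Big(\frac{\|y\|^2}{4t^2}-\frac Nt\Big)k_t=\partial_tk_t.$$

The function $q(y):=\|Dx\|^2$ has a positive semidefinite ambient Hessian with real trace $4\operatorname{tr}D^2$. Thus $\Delta_\Sigma q\le4\operatorname{tr}D^2$.

Let $\chi(u):=\max\{1-u,0\}^3$ and $\varphi_t:=\chi(q-4t\operatorname{tr}D^2)$. The function $\varphi_t$ is of class $C^2$ and has compact support in $\Sigma$. Since $\chi'\le0\le\chi''$,

$$(\partial_t+\Delta_\Sigma)\varphi_t=\chi'\cdot(\Delta_\Sigma q-4\operatorname{tr}D^2)+\chi''\,\|\nabla_\Sigma q\|^2\ge0.$$

Integration by parts gives

$$\frac d{dt}\int_\Sigma\varphi_tk_t\ge\int_\Sigma\big(k_t\,\partial_t\varphi_t+\varphi_t\,\Delta_\Sigma k_t\big)=\int_\Sigma k_t\,(\partial_t+\Delta_\Sigma)\varphi_t\ge0.$$

As $t\to0$, the integral $\int_\Sigma\varphi_tk_t$ tends to $\chi(0)=1$, because $\Sigma$ is smooth and passes through $0$. It is therefore at least $1$ at $t=1/(4n)$. At that time $\varphi_t\le\Theta^3\mathbf 1_{\{q\le\Theta\}}$, which proves the assertion. □
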